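\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Av}{Av}

\begin{document}
\begin{center}
{\Large\textbf{Exact Zero Boundary Values on Convex Polytopes Preserve the $H^s$ Approximation Rates of Shallow Networks for Every Activation Function}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.}
We show that a network with one hidden layer can satisfy homogeneous boundary conditions exactly on a bounded convex polytope $\Omega\subset\R^d$, $d\ge2$, at the price of a constant factor in its width. On each facet we prescribe an order of vanishing, at most $k$. This covers Dirichlet and clamped conditions, and facets may be left free. Let $1<p<\infty$, $1\le q\le\infty$ and $s>k-1+1/p$. We prove that every function in the Besov space $B^s_{p,q}(\Omega)$ with these boundary values is a sum of finitely many fixed Boolean differences, applied to functions of the same smoothness. The decomposition is linear and bounded. Consequently, for every activation function (of class $C^{k-1}$ if $k\ge2$), the worst-case error of networks with $Kn$ neurons and exact boundary values is at most a constant times that of unconstrained networks with $n$ neurons. The constants do not depend on the activation, and operators that need no training keep this property. We obtain conforming Galerkin spaces of optimal order, and a uniform Jackson theorem with zero boundary values for every bounded sigmoidal function. On every other bounded Lipschitz domain, uniform approximation with zero boundary values fails for some entire non-polynomial activation.

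\section{Introduction}

Neural networks are widely used as trial functions for boundary value problems. A feed-forward network with one hidden layer, or shallow network, with activation function $\sigma:\R\to\R$ and $n$ neurons is a function
\begin{equation}\label{net}
N(x)=\sum_{j=1}^n c_j\,\sigma(w_j\cdot x+\beta_j),\qquad w_j\in\R^d,\quad c_j,\beta_j\in\R .
\end{equation}
For continuous non-polynomial $\sigma$ these functions are dense in the continuous functions on any compact set \cite{Cy,LLPS}. Their rates on Sobolev classes go back to Mhaskar \cite{Mh} and Petrushev \cite{Pe}. Recent results cover powers of the ReLU \cite{LMX,MSX,Si} and smooth activations with prescribed weights \cite{BD,FW}. None of these approximants is required to take given values on the boundary.

The classical tool for matching boundary values is the Boolean sum, developed on triangles by Barnhill, Birkhoff and Gordon \cite{BBG}. Bhat and Khan \cite{BK} combined it with sigmoidal activations. Their operator needs no training, reproduces the target on all edges of a triangle, and comes with an error estimate in terms of a mixed modulus of continuity. Its weights and coefficients, however, vary with the point of evaluation, so its output is not of the form \eqref{net}. This raises the question studied here: can a true network have exact boundary values, fixed weights and the full order of approximation at the same time?

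The usual remedies change either the trial functions or the problem. One may multiply the network by a function that vanishes on the boundary, or blend it by transfinite formulas \cite{LLF,SR,TFZZ}. One may impose the condition weakly \cite{KJL,MZ}. One may also add depth: ReLU networks of depth $\lceil\log_2(d+1)\rceil+1$ with zero boundary values are dense in $W_0^{1,p}$ \cite{DMZ}. At infinite width, Wojtowytsch \cite{Wo} fits data on the sides of a rectangle by Barron functions. M\"uller and Zeinhofer \cite[Section 4]{MZ} showed that approximation rates with zero boundary values would remove the loss of order in their estimates for the penalty method, and noted that they knew of no such rates.

Our main result, Theorem \ref{main}, supplies these rates for all activations at once, on every bounded convex polytope of dimension $d\ge2$. Let $e_n$ be the worst-case error of networks with $n$ neurons on the unit ball of $B^s_{p,q}$, where $1<p<\infty$ and $s>1/p$. Let $e_n^0$ be the same quantity when both the target and the network must vanish on the boundary. Then
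\begin{equation}\label{intro}
e^0_{Kn}\le C e_n\qquad\text{and}\qquad e_n\le Ce_n^0 ,
\end{equation}
with $K$ and $C$ independent of $n$ and $\sigma$. The error may be measured in any Sobolev norm of integer order, or uniformly if $s>d/p$. No smoothness and no logarithm is lost, so endpoint rates are retained, and \eqref{intro} applies even when the order of $e_n$ is unknown. The same holds for vanishing to order $k\ge2$, if $s>k-1+1/p$ and $\sigma\in C^{k-1}$. Theorem \ref{converse} shows that, in the uniform norm, no other bounded Lipschitz domain has this property.

The proof rests on a reflection principle for arbitrary convex polytopes, Theorem \ref{dec}, which does not involve networks. Several of its ingredients are classical. Alternating sums over the vertices of a parallelotope are the bricks of ridge function theory \cite{BP}. Reflections with unequal ratios go back to Hestenes \cite{He}. We patch local polynomials as in \cite{DS}, and we use a decomposition into frequency sectors of the kind studied in \cite{Co}. The main work is to invert the alternating sums using finitely many affine maps and without loss of derivatives.

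\section{Preliminaries and known results}

Throughout, $d\ge2$ and $\Omega\subset\R^d$ is a bounded open convex polytope. To each facet $\Gamma$ we attach an integer $k_\Gamma\ge0$, and we assume $k=\max k_\Gamma\ge1$. Let $\ell_\Gamma$ be the affine function with unit gradient that vanishes on $\Gamma$ and is positive on $\Omega$. We list these functions as $\ell_1,\dots,\ell_m$, repeating $\ell_\Gamma$ exactly $k_\Gamma$ times, and put $b=\ell_1\cdots\ell_m$.

\begin{definition}
A function satisfies the boundary conditions if, on each facet $\Gamma$, its normal derivatives of orders $0,\dots,k_\Gamma-1$ vanish.
\end{definition}

The Dirichlet case is $k_\Gamma=1$ for all $\Gamma$. We fix
\begin{equation}\label{range}
1<p<\infty,\qquad 1\le q\le\infty,\qquad s>k-1+1/p,
\end{equation}
and write $X=B^s_{p,q}$. For $p=q=2$ this is the Sobolev space $H^s$. Let $X_0(\Omega)$ be the closed subspace of $X(\Omega)$ on which the boundary conditions hold in the sense of traces. We also fix an integer $r>s$ and a number $t$ with $k-1+1/p<t<\min\{s,k\}$. The following facts are standard \cite{BL,DuS,Gr,Tr}.

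\begin{enumerate}
\item[P1:] There is a bounded linear extension operator $\mathcal E:X(\Omega)\to X(\R^d)$. Smooth cutoffs and invertible affine changes of variable act boundedly on $X$.
\item[P2:] On $\R^d$ and on $\Omega$, real interpolation gives
\[
X=(L^p,W^{r,p})_{s/r,\,q}=(W^{t,p},W^{r,p})_{(s-t)/(r-t),\,q}.
\]
In particular, if $h_j=2^{-j}h_0$ and $\|F_j\|_p+h_j^r\|F_j\|_{W^{r,p}}\le a_j$ for $j\ge0$, then $\|\sum F_j\|_X\le C\|(h_j^{-s}a_j)\|_{\ell^q}$.
\item[P3:] On a ball, the derivatives of order less than $k$ of a $W^{t,p}$ function have traces in $L^p$ on hyperplane sections, with a bound independent of the hyperplane.
\item[P4:] On a ball, the $W^{t,p}$ distance from $u$ to the polynomials of degree less than $r$ is bounded by a constant times either seminorm $|u|_{W^{t,p}}$ or $|u|_{W^{r,p}}$.
\end{enumerate}

\begin{definition}
An affine family is a sequence $(\N_n)$ of nonempty sets of functions on $\R^d$ such that $\N_n+\N_{n'}\subset\N_{n+n'}$, and each $\N_n$ is invariant under scalar multiplication and invertible affine changes of variable. If $k\ge2$, we also require its members to be of class $C^{k-1}$.
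\end{definition}

The networks \eqref{net} form an affine family for every $\sigma$ if $k=1$, and for every $\sigma\in C^{k-1}$ if $k\ge2$. So do networks of a fixed depth and width $n$ with these activations. For members of an affine family the boundary conditions are understood pointwise.

Let $Y$ be a Sobolev space $W^{l,p_1}(\Omega)$, with $l\ge0$ an integer and $1\le p_1\le\infty$. If $s>d/p$, we also allow $Y$ to be the bounded functions on $\overline\Omega$ with the supremum norm. A function outside $Y$ has norm $+\infty$. We shall only use that
\begin{equation}\label{Y}
\|g\circ A\|_Y\le C_A\|g\|_Y\quad\text{for every invertible affine $A$ with }A(\Omega)\subset\Omega .
\end{equation}

\begin{definition}
Let $\N_n^0$ consist of the members of $\N_n$ that satisfy the boundary conditions. The worst-case errors are
\[
e_n=\sup_{\substack{f\in X(\Omega)\\ \|f\|_X\le1}}\ \inf_{N\in\N_n}\|f-N\|_Y,\qquad
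e_n^0=\sup_{\substack{f\in X_0(\Omega)\\ \|f\|_X\le1}}\ \inf_{N\in\N_n^0}\|f-N\|_Y .
\]
\end{definition}

In Section \ref{s3} we introduce the Boolean differences and invert them, up to a small error, in the interior of $\Omega$. In Section \ref{s4} we invert them exactly near the boundary. Section \ref{s5} combines the two results and proves \eqref{intro}. Section \ref{s6} treats particular activations, and Section \ref{s7} treats other domains.

\section{Construction of operators}\label{s3}

For $v=(v_1,\dots,v_m)\in(\R^d)^m$ and $S\subset\{1,\dots,m\}$ we define
\begin{equation}\label{D}
A_Sx=A_{v,S}\,x=x+\sum_{i\in S}\ell_i(x)v_i,\qquad
\D_vF=\sum_{S}(-1)^{|S|}F\circ A_S .
\end{equation}
We call $\D_v$ a \emph{Boolean difference}, and we call $v$ \emph{regular} if all the $A_S$ are invertible. The operator $\D_v$ turns one neuron into a network with $2^m$ neurons. On the triangle $x,y>0$, $x+y<a$, with Dirichlet conditions, this network has the form
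\[
\sum_{\epsilon\in\{0,1\}^3}(-1)^{\epsilon_1+\epsilon_2+\epsilon_3}\,
\sigma\big(w\cdot(x,y)+\beta+\epsilon_1\alpha_1x+\epsilon_2\alpha_2y+\epsilon_3\alpha_3(a-x-y)\big).
\]
We first record the interpolation property.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] For every function $F$, we have $\D_vF=0$ wherever $b=0$.
\item[(ii)] If $F$ is smooth, then
\begin{equation}\label{int}
\D_vF(x)=(-1)^mb(x)\int_{[0,1]^m}(\partial_{v_1}\cdots\partial_{v_m}F)\Big(x+\sum_i\theta_i\ell_i(x)v_i\Big)\,d\theta .
\end{equation}
\item[(iii)] If $F\in C^{k-1}(\R^d)$, then $\D_vF$ satisfies the boundary conditions. If $v$ is regular, then $\D_v:X(\R^d)\to X_0(\Omega)$ is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\ell_i(x)=0$ and $i\notin S$, the terms of $S$ and $S\cup\{i\}$ cancel. This gives (i). For fixed $x$, the sum \eqref{D} is a mixed difference with steps $\ell_i(x)v_i$, which gives (ii). Thus $\D_vF$ satisfies the boundary conditions for smooth $F$. Approximation by smooth functions, locally in $C^{k-1}$ or in $W^{t,p}$, together with P1 and P3, gives (iii).
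\end{proof}

The term $S=\emptyset$ in \eqref{D} is $F$ itself. We now make the other terms small by averaging. Fix $\chi\in C_c^\infty(\Omega)$ and $\rho>0$ such that all $\ell_i\ge\rho$ on $\supp\chi$. Let $M$ be a large integer. Call a unit vector $e$ \emph{admissible} if $M|\partial_e\ell_i|\ge2$ for all $i$. For such $e$ and for $\mu\in\{M+1,\dots,2M\}^m$, define $v=v(e,\mu)$ by
\[
v_i=-\mu_i\sgn(\partial_e\ell_i)\,e .
\]
We write $\Av$ for the mean over all $\mu$. Constants denoted by $C$ in this section are independent of $M$ and $e$.

\begin{lemma}\label{average}
Every $v(e,\mu)$ is regular. If $S\ne\emptyset$ and $u\in L^p(\R^d)$ vanishes outside $\supp\chi$, then
\[
\big\|\Av|u\circ A_S|\big\|_{L^p(\Omega)}\le CM^{-1}\|u\|_p .
\]
\end{lemma}

\begin{proof}
We have $A_Sx=x+\tau(x)e$, where $\tau=-\sum_{i\in S}\mu_i\sgn(\partial_e\ell_i)\ell_i$. Put $a=M\sum_{i\in S}|\partial_e\ell_i|\ge2$. Then
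\begin{equation}\label{det}
\det A_S=1+\partial_e\tau=1-\sum_{i\in S}\mu_i|\partial_e\ell_i|,\qquad a/2\le|\det A_S|\le2a ,
\end{equation}
so $v$ is regular.

Suppose that $\ell_i(z)\ge\rho$ for some $i\in S$. Varying $\mu_i$ alone moves $\tau(z)$ in steps of at least $\rho$. Hence, for every $L>0$,
\begin{equation}\label{count}
\Av\mathbf 1_{\{|\tau(z)|\le L\}}\le(1+2L/\rho)/M .
\end{equation}

Let $x\in\Omega$, and suppose that $y=A_Sx\in\supp\chi$ for some $\mu$. Since
\[
\tau(x)^2=-\sum_{i\in S}\mu_i\ell_i(x)\,\tau(x)\sgn(\partial_e\ell_i),
\]
some $i\in S$ has $\tau(x)\partial_e\ell_i\le0$. For this $i$ we get $\ell_i(x)=\ell_i(y)-\tau(x)\partial_e\ell_i\ge\rho$, so \eqref{count} applies at $x$. Moreover $A_Sx\in\supp\chi$ forces $|\tau(x)|\le\diam\Omega$. Thus, for every $x\in\Omega$, the proportion of $\mu$ with $A_Sx\in\supp\chi$ is at most $C/M$. H\"older's inequality gives
\begin{equation}\label{holder}
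\big(\Av|u(A_Sx)|\big)^p\le(C/M)^{p-1}\Av|u(A_Sx)|^p .
\end{equation}

Next let $y\in\supp\chi$. If $y=A_Sx$ with $x\in\Omega$, then $\tau(y)=\tau(x)\det A_S$, and so $|\tau(y)|\le2a\diam\Omega$. By \eqref{count} at $y$, this happens for a proportion at most $Ca/M$ of the $\mu$. A change of variables and \eqref{det} give
\[
\Av\int_\Omega|u\circ A_S|^p
=\int|u(y)|^p\,\Av\frac{\mathbf 1_{A_S(\Omega)}(y)}{|\det A_S|}\,dy\le\frac CM\|u\|_p^p .
\]
Integrating \eqref{holder} completes the proof.
\end{proof}

A derivative of $u\circ A_S$ may cost a factor $M$, but only through $\partial_eu$. We therefore split the target into $M$ frequency sectors and take $e$ almost perpendicular to each sector. Each piece leaves an error of relative size $1/M$, and orthogonality makes the sum of these errors small. This is where $d\ge2$ is used.

\begin{theorem}\label{interior}
Let $\chi\in C_c^\infty(\Omega)$ and $\delta>0$. There are finitely many regular $v^j$ and bounded linear operators $R_j$ on $X(\R^d)$ such that
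\[
\Big\|\chi g-\sum_j\D_{v^j}R_jg\Big\|_{X(\Omega)}\le\delta\|g\|_{X(\R^d)}\qquad\text{for all }g\in X(\R^d).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the error in one direction.} For admissible $e$ put
\[
G_eF=\chi F-\Av\D_{v(e,\mu)}(\chi F)=-\sum_{S\neq\emptyset}(-1)^{|S|}\Av\,(\chi F)\circ A_S .
\]
We have $\partial_j(u\circ A_S)=(\partial_ju+(\partial_j\tau)\partial_eu)\circ A_S$, where $\partial_j\tau$ is a constant of modulus at most $2mM$. Lemma \ref{average} and the Leibniz rule give, for $n\in\{0,r\}$,
\begin{equation}\label{Ge}
\|G_eF\|_{W^{n,p}(\Omega)}\le\frac CM\sum_{i+j+|\alpha|\le n}M^i\,\|(M\partial_e)^j\partial^\alpha F\|_p .
\end{equation}

\emph{Step 2: sectors.} Choose orthonormal coordinates in which no $\nabla\ell_i$ is perpendicular to the $(x_1,x_2)$-plane. The directions in this plane that are not admissible have total angular measure $O(1/M)$. Divide the $(\xi_1,\xi_2)$-plane into $M$ double sectors $\Sigma_\nu=-\Sigma_\nu$ of opening $\pi/M$. For each $\nu$ choose an admissible $e_\nu$ in the plane, within angle $O(1/M)$ of the perpendicular to the bisector of $\Sigma_\nu$. Let $e_\nu'$ be a unit vector in the plane perpendicular to $e_\nu$. For large $M$,
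\begin{equation}\label{sector}
M|e_\nu\cdot\xi|\le C_0|e_\nu'\cdot\xi|\qquad\text{if }(\xi_1,\xi_2)\in\Sigma_\nu ,
\end{equation}
with $C_0$ independent of $M$ and $\nu$.

Take an even $\phi\in C_c^\infty(\R^d)$ with $0\le\phi\le1$ and $\phi=1$ on the unit ball. Let $\Pi_0$ be the Fourier multiplier $\phi(\xi/M)$. For $1\le\nu\le M$ let $\Pi_\nu$ be the multiplier $\mathbf 1_{\Sigma_\nu}(\xi_1,\xi_2)(1-\phi(\xi/M))$. These operators add up to the identity.

Almost everywhere, $\mathbf 1_{\Sigma_\nu}=\frac12(1-\sgn(a\cdot\xi)\sgn(a'\cdot\xi))$ for suitable vectors $a,a'$. By the boundedness of the Hilbert transform, the $\Pi_\nu$ are uniformly bounded on $L^p$ for every $1<p<\infty$. Hence the map $u\mapsto(\Pi_\nu u)_{\nu=1}^M$ from $L^p$ to $\ell^p(L^p)$ has norm at most $C_pM^{1/p}$. For $p=2$ its norm is at most $1$, by Plancherel's theorem. The Riesz--Thorin theorem improves the first bound to $CM^{1/p-\eta}$, where $\eta=\eta(p)>0$. By H\"older's inequality,
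\begin{equation}\label{sum}
\sum_{\nu=1}^M\|\Pi_\nu u\|_p\le CM^{1-\eta}\|u\|_p .
\end{equation}

\emph{Step 3: high frequencies.} Let $\nu\ge1$, and let $F$ be $\Pi_\nu g$ or one of its derivatives. Then
\begin{equation}\label{trade}
M\|F\|_p\le C\|\nabla F\|_p,\qquad \|M\partial_{e_\nu}F\|_p\le C\|\partial_{e_\nu'}F\|_p .
\end{equation}
The first bound follows from Mikhlin's theorem, because the spectrum of $F$ lies in $|\xi|\ge M$. For the second, take $\zeta\in C_c^\infty(\R)$ with $\zeta(z)=z$ for $|z|\le C_0$. The function $\zeta(\xi_1/\xi_2)$ is homogeneous of degree zero and smooth on $\R^2\setminus\{0\}$. It is therefore an $L^p$ multiplier on $\R^2$, and by Fubini's theorem on $\R^d$. A linear change of variables does not alter the multiplier norm, so $\zeta(Me_\nu\cdot\xi/e_\nu'\cdot\xi)$ has the same norm. By \eqref{sector}, this multiplier takes $\partial_{e_\nu'}F$ to $M\partial_{e_\nu}F$.

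By \eqref{trade}, each factor $M$ or $M\partial_{e_\nu}$ in the sum in \eqref{Ge} can be replaced by one ordinary derivative. With \eqref{sum} this gives, for $n\in\{0,r\}$,
\[
\Big\|\sum_{\nu=1}^MG_{e_\nu}\Pi_\nu g\Big\|_{W^{n,p}(\Omega)}
\le\frac CM\sum_{\nu=1}^M\|\Pi_\nu g\|_{W^{n,p}}\le CM^{-\eta}\|g\|_{W^{n,p}} .
\]
By P2 the same operator has norm at most $CM^{-\eta}$ from $X(\R^d)$ to $X(\Omega)$. Fix $M$ so that this is at most $\delta/2$. Then $\chi(g-\Pi_0g)$ differs by at most $\frac\delta2\|g\|_X$ from
\[
\sum_{\nu=1}^M\sum_\mu\D_{v(e_\nu,\mu)}\big(M^{-m}\chi\Pi_\nu g\big).
\]

\emph{Step 4: low frequencies.} The function $u=\chi\,\Pi_0g/b$ belongs to $C_c^\infty(\Omega)$. Each of its derivatives is bounded by a multiple of $\|g\|_p$, since $M$ is now fixed. Integrate $u$ from $-\infty$ in the variable $x_1$, $m$ times, and multiply by a fixed cutoff equal to $1$ near $\overline\Omega$. Call the result $W$. Let $e$ be the first coordinate vector and $v=(\varepsilon e,\dots,\varepsilon e)$. For small $\varepsilon>0$ this $v$ is regular, and \eqref{int} gives, on $\Omega$,
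\[
(-\varepsilon)^{-m}\D_vW(x)=b(x)\int_{[0,1]^m}u\Big(x+\varepsilon\sum_i\theta_i\ell_i(x)e\Big)\,d\theta .
\]
This differs from $bu=\chi\Pi_0g$ by $O(\varepsilon\|g\|_p)$ in $C^r(\overline\Omega)$. For small $\varepsilon$ the error in $X(\Omega)$ is at most $\frac\delta2\|g\|_X$. The map $g\mapsto(-\varepsilon)^{-m}W$ is linear and bounded on $X(\R^d)$, so the proof is complete.
\end{proof}

\section{The operators near the boundary}\label{s4}

Fix a point of $\partial\Omega$ and take it as the origin. Let $V$ be the closed convex cone that agrees with $\overline\Omega$ near $0$. Put
\[
I=\{i:\ell_i(0)=0\},\qquad V^+=\{x:\ell_i(x)\ge0\text{ for all }i\in I\}\supset V .
\]
Any number of facets may pass through the origin. Choose orthonormal coordinates $x=(y,z)\in\R^{d-1}\times\R$ in which the last coordinate vector $e$ is interior to $V$. For $i\in I$ we have $\partial_e\ell_i>0$, and we write
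\[
\lambda_i=\frac{\ell_i}{\partial_e\ell_i}=z-\varphi_i(y),\qquad v_i=-\frac{\pi e}{\partial_e\ell_i}.
\]
The number $\pi$ is chosen because it is transcendental. For $J\subset I$ put
\begin{equation}\label{T}
b_J=\prod_{i\in J}\lambda_i,\qquad
T_JF(y,z)=\sum_{S\subset J}(-1)^{|S|}F\Big(y,\ z-\pi\sum_{i\in S}\lambda_i(y,z)\Big).
\end{equation}
Thus $T_I$ is the part of \eqref{D} with $S\subset I$. For these $S$ we have $\det A_S=1-\pi|S|\ne0$. We solve $T_IF=u$ first for polynomials, then for smooth bumps, and then in $X$.

\begin{lemma}\label{poly}
Let $J\ne\emptyset$ and $n\ge0$. There is a polynomial $P_{J,n}$ in $z$ and the $\varphi_i$, $i\in J$, such that $T_JP_{J,n}=b_Jz^n$.
\end{lemma}

\begin{proof}
Treat the $\varphi_i$ as independent indeterminates, and put $j=|J|$. The polynomial $T_Jz^{n+j}$ vanishes when $z=\varphi_i$ for some $i\in J$, so it is divisible by $b_J$. The quotient has degree at most $n$ in $z$, and its coefficient of $z^n$ is
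\[
\sum_{i=0}^j(-1)^i\binom ji(1-\pi i)^{n+j}.
\]
This is a polynomial in $\pi$ with integer coefficients. Its coefficient of $\pi^{n+j}$ is, up to sign, the number of surjections from a set of $n+j$ elements onto a set of $j$ elements. Hence the sum is not zero. Since $T_J$ commutes with multiplication by the $\varphi_i$, induction on $n$ proves the lemma.
\end{proof}

Write $[a]_{n,h}=\max_{|\alpha|\le n}h^{|\alpha|}\|\partial^\alpha a\|_\infty$, and put $r'=r+m+rm$.

\begin{lemma}\label{atom}
There are constants $\Lambda_0$ and $C$ with the following property. Let $x\in V$ and $h>0$. To every $a\in C_c^\infty(B(x,h))$ for which $a/b_I$ is smooth one can assign, linearly, a function $F\in C_c^r(B(x,\Lambda_0h))$ such that
\[
T_IF=a\ \text{ on }V^+,\qquad [F]_{r,h}\le C[a]_{r',h}.
\]
\end{lemma}

\begin{proof}
Rescale so that $h=1$, and move the origin to $x$. The $\varphi_i$ become affine functions with the same gradients and with $\varphi_i(0)\le0$. Formula \eqref{T} is unchanged. All functions constructed below vanish for $|y|\ge1$, so we work on the cylinder $|y|\le1$.

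\emph{Near and far hyperplanes.} Fix $L_0\ge1$ with all $|\nabla\varphi_i|\le L_0$, and let $\gamma=40m+1$. One of the $m+1$ intervals $(\gamma^jL_0,\gamma^{j+1}L_0]$, $0\le j\le m$, contains none of the numbers $-\varphi_i(0)$. Call it $(L,\gamma L]$. Put $J=\{i\in I:-\varphi_i(0)\le L\}$ and $L_1=20mL$. On the cylinder,
\begin{equation}\label{gap}
|\varphi_i|\le2L\quad(i\in J),\qquad \varphi_i<-2L_1\quad(i\in I\setminus J).
\end{equation}
Moreover, at points of $V^+$,
\begin{equation}\label{below}
z-\pi\sum_{j\in S}\lambda_j\le z-\lambda_i=\varphi_i(y)\qquad\text{whenever }i\in S\subset I .
\end{equation}
If $J=\emptyset$, these two facts show that $F=a$ works. Assume $J\neq\emptyset$.

\emph{Matching derivatives on the boundary.} Every smooth $u$ satisfies
\[
u(y,z)=u(y,\varphi_i(y))+\lambda_i\int_0^1(\partial_zu)\big(y,\varphi_i(y)+\theta\lambda_i\big)\,d\theta .
\]
Thus division by $\lambda_i$ with remainder costs one derivative. Apply this first to obtain $g=a/b_J$, and then $r$ more times for each $i\in J$. We get the Newton expansion
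\[
g=Q+b_J^{\,r}g_1,\qquad Q=\sum_{n<r|J|}Q_n(y)z^n ,
\]
with $g_1$ and the $Q_n$ smooth. By \eqref{gap}, $\|Q_n\|_{C^r}\le C[a]_{r',1}$. Choose $\zeta\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and set
\[
F_1=\zeta(z/L_1)\sum_nQ_n(y)P_{J,n},\qquad w=a-T_JF_1 .
\]
If $|z|\le3L$ and $S\subset J$, then $|z-\pi\sum_{i\in S}\lambda_i|\le3L+5\pi mL\le L_1$. Lemma \ref{poly} therefore gives
\[
w=a-b_JQ=b_J^{\,r+1}g_1\qquad\text{for }|z|\le3L .
\]
By \eqref{gap}, the part of $\partial V^+$ in the cylinder is the graph $z=\max_{i\in J}\varphi_i(y)$. On it $|z|\le2L$ and $b_J=0$. So $w$ vanishes on $\partial V^+$ with all derivatives up to order $r$, and $w\mathbf 1_{V^+}\in C^r(\R^d)$.

\emph{Support and conclusion.} If $z\ge2L_1$ and $\emptyset\ne S\subset J$, then
\[
z-\pi\sum_{i\in S}\lambda_i\le-2z+2\pi mL<-2L_1 .
\]
Hence $w=0$ for $z\ge2L_1$. The function $F=F_1+w\mathbf 1_{V^+}$ is thus supported in $|y|\le1$, $|z|\le2L_1$, and $[F]_{r,1}\le C[a]_{r',1}$. The constants are uniform because $L\le\gamma^mL_0$.

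On $V^+$, \eqref{gap} and \eqref{below} show that the terms of $T_IF_1$ with $S\not\subset J$ vanish. So $T_IF_1=T_JF_1$ there. By \eqref{below}, each $A_S$ with $\emptyset\ne S\subset I$ maps $V^+$ outside the interior of $V^+$. So $T_I(w\mathbf 1_{V^+})=w$ on $V^+$. Adding the two identities gives $T_IF=a$ on $V^+$.
\end{proof}

Next we approximate locally by polynomials that satisfy the boundary conditions. For $u\in W^{t,p}(\R^d)$ and a constant $\Lambda\ge4$ put
\[
E(x,h)=h^{d/p}\inf_{\deg P<r}\|u(x+h\,\cdot)-P\|_{W^{t,p}(B(0,\Lambda))}.
\]

\begin{lemma}\label{local}
There are $\Lambda$ and $C$ with the following property. Let $u\in W^{t,p}(\R^d)$ satisfy the boundary conditions on the facets of $V$. For $x\in V$ and $h>0$ there is a polynomial $P_{x,h}$ of degree less than $r$, depending linearly on $u|_{B(x,\Lambda h)}$, such that $P_{x,h}/b_I$ is smooth on $B(x,2h)$ and
\[
\|u-P_{x,h}\|_{L^p(B(x,4h))}\le CE(x,h).
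\]
\end{lemma}

\begin{proof}
By scaling, let $h=1$. Put $J=\{i\in I:\ell_i(x)\le2\}$. The other $\ell_i$, $i\in I$, do not vanish on $B(x,2)$, so it suffices to make $P_{x,1}$ divisible by $b_J$.

Hoffman's bound \cite{Ho} states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. It gives $x'\in V$ with $\ell_i(x')=0$ for $i\in J$ and $|x-x'|\le c$, where $c$ depends only on $V$. Take $\Lambda=c+4$.

On polynomials of degree less than $r$ consider the seminorm
\[
|P|_*=\sum_{\Gamma}\ \sum_{j<k_\Gamma}\|\partial_{\nabla\ell_\Gamma}^{\,j}P\|_{L^p(x'+V_\Gamma)},\qquad V_\Gamma=V\cap\{\ell_\Gamma=0\}\cap B(0,1),
\]
where $\Gamma$ runs over the facets represented in $J$. Each $V_\Gamma$ has interior points in its hyperplane. Hence the kernel of the seminorm consists exactly of the multiples of $b_J$. Up to translation by $x'$, only finitely many such seminorms occur. So there is a linear projection $\Pi$ onto the kernel with
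\[
\|P-\Pi P\|_{L^p(B(x,4))}\le C|P|_* ,
\]
where $C$ is independent of $x$.

Let $P$ be the polynomial of degree less than $r$ with the same moments of order less than $r$ as $u$ on $B(x,\Lambda)$. The map $u\mapsto P$ is a bounded projection on $W^{t,p}(B(x,\Lambda))$, so $\|u-P\|_{W^{t,p}(B(x,\Lambda))}\le CE(x,1)$. Since $V$ is a convex cone, $x'+V_\Gamma$ lies in the corresponding facet of $V$, where the traces of $u$ vanish. By P3, $|P|_*=|P-u|_*\le CE(x,1)$. Thus $P_{x,1}=\Pi P$ has the stated properties.
\end{proof}

\begin{theorem}\label{boundary}
For every $x_0\in\partial\Omega$ there are a regular $v$, a number $\varepsilon>0$ and a compact set $Z\subset\Omega$ with the following property. For each $\psi\in C_c^\infty(B(x_0,\varepsilon))$ there is a bounded linear operator $R:X_0(\Omega)\to X(\R^d)$ such that
\[
\D_vRf=\psi f\quad\text{on }\Omega\setminus Z\qquad\text{for all }f\in X_0(\Omega).
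\]
\end{theorem}

\begin{proof}
Take $x_0=0$. Let $\varepsilon\le1$ be so small that $\overline\Omega$ and $V$ agree in $B(0,\varepsilon)$. Then $u=\psi\mathcal Ef$ satisfies the boundary conditions on the facets of $V$.

\emph{Step 1: decomposition into bumps.} Put $h_j=2^{-j}\varepsilon$, and let $\Xi_j$ be a maximal $h_j$-separated subset of $V$. Choose $\psi_{j,x}\in C_c^\infty(B(x,2h_j))$, $x\in\Xi_j$, with $\sum_x\psi_{j,x}=1$ on $V$ and $[\psi_{j,x}]_{r',h_j}\le C$. Define
\[
u_j=\sum_{x\in\Xi_j}\psi_{j,x}P_{x,h_j},\qquad E_j=\Big(\sum_{x\in\Xi_j}E(x,h_j)^p\Big)^{1/p}.
\]
The balls $B(x,\Lambda h_j)$ have bounded overlap. By P4 and scaling, every splitting $u=u'+u''$ gives
\[
E_j\le C\big(h_j^t\|u'\|_{W^{t,p}}+h_j^r\|u''\|_{W^{r,p}}\big).
\]
So $h_j^{-t}E_j$ is bounded by a constant times the $K$-functional of $u$ for the pair $(W^{t,p},W^{r,p})$ at $h_j^{r-t}$. By P2,
\begin{equation}\label{Ej}
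\|(h_j^{-s}E_j)\|_{\ell^q}\le C\|u\|_X .
\end{equation}
Lemma \ref{local} gives $\|u-u_j\|_{L^p(V)}\le CE_j\to0$. On $V$ we have
\[
u_{j+1}-u_j=\sum_{x\in\Xi_j}\sum_{x'\in\Xi_{j+1}}a_{x,x'},\qquad
a_{x,x'}=\psi_{j,x}\,\psi_{j+1,x'}\,(P_{x',h_{j+1}}-P_{x,h_j}).
\]
Each $a_{x,x'}$ is supported in $B(x',h_j)$, and $a_{x,x'}/b_I$ is smooth. If $a_{x,x'}\ne0$, then $B(x',h_j)\subset B(x,4h_j)$. Lemma \ref{local} and the equivalence of norms on polynomials then give
\[
[a_{x,x'}]_{r',h_j}\le Ch_j^{-d/p}\big(E(x,h_j)+E(x',h_{j+1})\big).
\]

\emph{Step 2: solution on the cone.} Apply Lemma \ref{atom} to each $a_{x,x'}$, and let $F_j$ be the sum of the results at level $j$. Their supports have bounded overlap, so
\[
\|F_j\|_p+h_j^r\|F_j\|_{W^{r,p}}\le C(E_j+E_{j+1}).
\]
Applying the lemma to the finitely many nonzero terms of $u_0$ gives $F_{-1}\in C_c^r(\R^d)$, with $C^r$ norm at most $C_\varepsilon\|u\|_X$. Put $Rf=\sum_{j\ge-1}F_j$. By \eqref{Ej} and P2, $R$ is a bounded linear operator into $X(\R^d)$. The series converges in $L^p$, and $T_I$ is continuous on $L^p$. Hence
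\begin{equation}\label{cone}
T_IRf=\lim_j u_j=u\quad\text{on }V .
\end{equation}
The polynomial $P_{x,h_j}$ is zero unless $B(x,\Lambda h_j)$ meets $B(0,\varepsilon)$. Therefore $Rf$ is supported in $\overline B(0,\Lambda_1\varepsilon)$, where $\Lambda_1$ does not depend on $\varepsilon$.

\emph{Step 3: the remaining facets.} We choose the vectors $v_i$, $i\notin I$, independently of $\varepsilon$, so that
\begin{equation}\label{generic}
A_S\text{ is invertible and }A_S^{-1}(0)\notin\partial\Omega\qquad\text{for all }S\not\subset I .
\end{equation}
To see that this is possible, fix such an $S$ and any facet $\Gamma$. The expressions $\det A_S$ and $\det A_S\cdot\ell_\Gamma(A_S^{-1}(0))$ are polynomials in these vectors. Take $j\in S\setminus I$ and a point $x$ close to $0$ with $\ell_\Gamma(x)\ne0$. Set $v_j=-A_{S\cap I}x/\ell_j(x)$, and set the other free vectors equal to zero. Then $v_j$ is small, so $A_S$ is close to the invertible map $A_{S\cap I}$. Also $A_Sx=0$. Thus neither polynomial vanishes identically, and a generic choice satisfies \eqref{generic}. The resulting $v$ is regular.

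Now take $\varepsilon$ so small that the compact sets $A_S^{-1}(\overline B(0,\Lambda_1\varepsilon))$, $S\not\subset I$, miss $\partial\Omega$. Let $Z$ be the intersection of their union with $\overline\Omega$. Since $\Omega\subset V$, \eqref{cone} gives
\[
\D_vRf=\psi f+\sum_{S\not\subset I}(-1)^{|S|}(Rf)\circ A_S\quad\text{on }\Omega,
\]
and the last sum vanishes on $\Omega\setminus Z$.
\end{proof}

\section{Generalized Boolean sum neural network operator}\label{s5}

We can now prove the reflection principle.

\begin{theorem}\label{dec}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded convex polytope, and assume \eqref{range}. There are finitely many regular $v^1,\dots,v^L$ and bounded linear operators $R_j:X_0(\Omega)\to X(\R^d)$ such that
\[
f=\sum_{j=1}^L\D_{v^j}R_jf\quad\text{on }\Omega\qquad\text{for every }f\in X_0(\Omega).
\]
\end{theorem}

\begin{proof}
Call an operator on $X_0(\Omega)$ a \emph{Boolean sum} if it is a finite sum of operators $\D_vR$, with $v$ regular and $R:X_0(\Omega)\to X(\R^d)$ bounded and linear. By Lemma \ref{basic}, it maps $X_0(\Omega)$ boundedly into itself. We must show that the identity is a Boolean sum.

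Cover $\partial\Omega$ by finitely many balls from Theorem \ref{boundary}. Take cutoffs $\psi$ in these balls whose sum is $1$ near $\partial\Omega$. Adding the corresponding operators, we obtain a Boolean sum $U_1$ such that $f-U_1f$ vanishes outside a fixed compact subset of $\Omega$. Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ on that set. Then
\[
f-U_1f=\chi g,\qquad g=\mathcal E(f-U_1f),\qquad \|g\|_X\le C_1\|f\|_X .
\]
Theorem \ref{interior} with $\delta=1/(2C_1)$ gives a Boolean sum $U_2$ with $\|f-U_1f-U_2f\|_X\le\frac12\|f\|_X$. Hence $U=U_1+U_2$ is invertible on $X_0(\Omega)$, by the Neumann series. Replacing each operator $R$ in $U$ by $RU^{-1}$ shows that $UU^{-1}$ is a Boolean sum.
\end{proof}

Let $(\N_n)$ be an affine family. Let $\mathcal S_n:X(\Omega)\to\N_n$ be any operator, linear or not, with
\begin{equation}\label{Sn}
\|g-\mathcal S_ng\|_Y\le\varepsilon_n\|g\|_X\qquad(g\in X(\Omega)).
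\end{equation}
Fix a homothety $H$ such that $H(\Omega)$ contains all the sets $A_{v^j,S}(\overline\Omega)$. For $f\in X_0(\Omega)$ we define the \emph{Boolean sum neural network operator} by
\begin{equation}\label{Bn}
\mathcal B_nf=\sum_{j=1}^L\D_{v^j}\big[(\mathcal S_nf_j)\circ H^{-1}\big],\qquad f_j=\big((R_jf)\circ H\big)\big|_\Omega .
\end{equation}

\begin{theorem}\label{main}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded convex polytope, and assume \eqref{range}. There are constants $K$ and $C$, depending only on $\Omega$, the orders $k_\Gamma$, and the spaces $X$ and $Y$, such that the following hold for every affine family and every $n$.
\begin{enumerate}
\item[(i)] For $f\in X_0(\Omega)$, the function $\mathcal B_nf$ belongs to $\N_{Kn}$ and satisfies the boundary conditions exactly.
\item[(ii)] $\|f-\mathcal B_nf\|_Y\le C\varepsilon_n\|f\|_X$ for all $f\in X_0(\Omega)$.
\item[(iii)] $e^0_{Kn}\le Ce_n$ and $e_n\le Ce_n^0$.
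\item[(iv)] Suppose that $\N_n$ consists of the networks \eqref{net}, and that $\mathcal S_n$ is linear with values in the span of $n$ fixed neurons. Then $\mathcal B_n$ is linear with values in the span of $Ln$ fixed networks. Each of these has $2^m$ neurons and satisfies the boundary conditions.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $K=2^mL$. Formula \eqref{Bn} is a sum of $K$ members of $\N_n$, so (i) follows from Lemma \ref{basic}. By Theorem \ref{dec},
\[
f-\mathcal B_nf=\sum_{j=1}^L\sum_S(-1)^{|S|}\,(f_j-\mathcal S_nf_j)\circ H^{-1}\circ A_{v^j,S}.
\]
Each map $H^{-1}\circ A_{v^j,S}$ is invertible and sends $\overline\Omega$ into $\Omega$. Also $\|f_j\|_X\le C\|f\|_X$. Thus \eqref{Y} and \eqref{Sn} give (ii).

If $e_n<\infty$, an operator satisfying \eqref{Sn} exists for every $\varepsilon_n>e_n$. This gives the first inequality in (iii). For the second, take a homothety $A$ with $A(\overline\Omega)\subset\Omega$, and $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $A(\overline\Omega)$. For $g\in X(\Omega)$, the function $f=\chi\cdot(\mathcal Eg)\circ A^{-1}$ lies in $X_0(\Omega)$. It has norm at most $C\|g\|_X$, and $f\circ A=g$ on $\Omega$. By \eqref{Y}, $\|g-N\circ A\|_Y\le C\|f-N\|_Y$ for every $N\in\N_n^0$, as required.

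In (iv), if the fixed neurons are $\phi_1,\dots,\phi_n$, the fixed networks are $\D_{v^j}(\phi_i\circ H^{-1})$.
\end{proof}

Nonzero boundary data can be interpolated by a network only if they are the boundary data of some network $N_0$. If $f-N_0\in X_0(\Omega)$, then $N_0+\mathcal B_n(f-N_0)$ has exactly the boundary data of $f$, and its error is at most $C\varepsilon_n\|f-N_0\|_X$.

Theorem \ref{main} compares worst-case errors over a smoothness class. It does not compare the best errors of a single function, and it does not cover $p=1$ or $p=\infty$. Our factor $K$ is at least $2^m$, so the result concerns rates on a fixed polytope.

\section{Examples and Error Analysis}\label{s6}

For an integer $\kappa\ge1$ let $\sigma_\kappa(z)=\max\{z,0\}^\kappa$, and let $\sigma_0$ be the Heaviside function. Put $s_\kappa=(d+2\kappa+1)/2$. We use three results on unconstrained networks, in which $l$ is an integer with $0\le l<s$.

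\begin{enumerate}
\item[(a)] If $\sigma=\sigma_\kappa$, $l\le\kappa$ and $s\le s_\kappa$, there are $n$ fixed neurons whose span approximates every $g\in H^s(\Omega)$ in $H^l(\Omega)$ within $Cn^{-(s-l)/d}\|g\|_{H^s}$ \cite[Theorem 2.2]{LMX}.
\item[(b)] The same conclusion holds for every $s$ and all large $n$ if $\sigma(z)$ is $e^{-z^2}$ or $\tanh(z+1)-\tanh(z-1)$ \cite[Theorem 2.1]{BD}. Hence it also holds for $\sigma=\tanh$.
\item[(c)] If $\sigma=\sigma_\kappa$, $l\le\kappa$ and $s=s_\kappa$, the same bound holds in $W^{l,\infty}(\Omega)$, with neurons depending on $g$. On a ball this follows from \cite[Theorem 1]{MSX} and \cite[Theorem 3]{Si}, and it passes to $\Omega$ by extension.
\end{enumerate}

\begin{theorem}\label{rates}
Let $X=H^s$ with $s>k-1/2$, and let $0\le l<s$ be an integer. Suppose that $\sigma$ is $\tanh$ or the Gaussian, or that $\sigma=\sigma_\kappa$ with $\kappa\ge\max\{k,l\}$ and $s\le s_\kappa$. For every $n$ there is a linear space $\mathcal U_n$ of networks, built on one fixed set of at most $n$ neurons, whose members all satisfy the boundary conditions and for which
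\[
\inf_{N\in\mathcal U_n}\|f-N\|_{H^l(\Omega)}\le Cn^{-(s-l)/d}\|f\|_{H^s(\Omega)}\qquad(f\in X_0(\Omega)).
\]
For $\sigma=\sigma_\kappa$ and $s=s_\kappa$, the same bound holds in $W^{l,\infty}(\Omega)$ for a network with $n$ neurons that satisfies the boundary conditions and whose weights depend on $f$.
\end{theorem}

\begin{proof}
Let $\mathcal S_{\lfloor n/K\rfloor}$ be the $H^l$-orthogonal projection onto the span in (a) or (b), and apply Theorem \ref{main}(ii) and (iv). For the last assertion use (c) and Theorem \ref{main}(iii). For bounded $n$ the zero network suffices.
\end{proof}

By the classical lower bound for Kolmogorov widths \cite{Pi}, which uses functions supported inside $\Omega$, no linear space of dimension $n$ has a better order in $H^l$.

As an example, let $u$ solve Poisson's equation with zero Dirichlet data. Take $l=1$, and let $u_n$ be the Galerkin approximation of $u$ in $\mathcal U_n\subset H_0^1(\Omega)$. If $u\in H^s(\Omega)$, with $s>1$ and $\sigma$ as in Theorem \ref{rates}, then C\'ea's lemma gives
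\[
\|u-u_n\|_{H^1(\Omega)}\le Cn^{-(s-1)/d}\|u\|_{H^s(\Omega)} .
\]
The network $u_n$ is found from one linear system, with no training and no penalty. Since $\Omega$ is convex, $s=2$ is available for every right-hand side in $L^2$ \cite{Gr}, and the ordinary ReLU attains this order. Taking all $k_\Gamma=2$ and $l=2$ gives the order $n^{-(s-2)/d}$ in $H^2$ for the clamped plate, when its solution lies in $H^s$.

We now turn to the setting of \cite{BK}. A measurable function $\sigma$ is sigmoidal if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. All activations used in \cite{BK} are bounded and sigmoidal. Let $\omega(f,h)$ denote the modulus of continuity of $f$ on $\overline\Omega$.

\begin{theorem}\label{jackson}
Let $\sigma$ be bounded and sigmoidal. For every $f\in C(\overline\Omega)$ with $f=0$ on $\partial\Omega$, and every $n$, there is a network $N$ of the form \eqref{net} such that
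\[
N=0\ \text{ on }\partial\Omega,\qquad \sup_{\overline\Omega}|f-N|\le C\,\omega(f,n^{-1/d}).
\]
The constant depends only on $\Omega$ and $\sup|\sigma|$.
\end{theorem}

\begin{proof}
Take Dirichlet conditions, $X=H^{s_0}$ with $s_0=(d+1)/2$, and the supremum norm. We first show that $e_n\le Cn^{-s_0/d}$, following the discrepancy argument of \cite{MaSX} for the Heaviside function. By \cite[Theorem 2.3]{LMX}, every $g\in H^{s_0}(\Omega)$ has the form
\[
g(x)=\int_{\mathbb S^d}\sigma_0(\theta\cdot(x,1))\,\psi(\theta)\,d\theta,\qquad\|\psi\|_{L^2}\le C\|g\|_{H^{s_0}} .
\]
Both sides are continuous, so this holds on $\overline\Omega$. By treating the positive and negative parts separately, we may assume that $\psi$ is a probability density.

By the uniform law of large numbers, a large independent sample from $\psi$ approximates the masses of all hemispheres as closely as we wish. Almost surely, any $d+1$ of its points are linearly independent. Hemispheres cut $O(j^d)$ subsets out of $j$ points, so their discrepancy on $j$ points is $O(j^{1/2-1/(2d)})$ by Matou\v sek's theorem \cite{Ma}. Repeated halving of a sample of size $2^in$ therefore leaves points $\theta_1,\dots,\theta_n$ with
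\[
\sup_{x\in\overline\Omega}\Big|g(x)-\frac1n\sum_{j=1}^n\sigma_0(\theta_j\cdot(x,1))\Big|\le Cn^{-s_0/d}.
\]
By linear independence and compactness, there is $\delta>0$ such that, for each $x\in\overline\Omega$, at most $d$ of the numbers $|\theta_j\cdot(x,1)|$ are below $\delta$. Replacing $\sigma_0(z)$ by $\sigma(\lambda z)$ with $\lambda$ large thus changes the mean by at most $C/n$. Since $s_0\le d$, we obtain $e_n\le Cn^{-s_0/d}$. Theorem \ref{main} now gives $e_n^0\le Cn^{-s_0/d}$.

Let $h=n^{-1/d}$, and assume $B(0,\rho)\subset\Omega$. Extending $f$ by zero does not change its modulus of continuity. The function $f((1+h)x)$ is supported at distance at least $\rho h/2$ from $\partial\Omega$. Mollify it at radius $\rho h/4$ to obtain $g\in C_c^\infty(\Omega)$. Then
\[
\|f-g\|_\infty\le C\omega(f,h),\qquad\|\partial^\alpha g\|_\infty\le C_\alpha h^{-|\alpha|}\omega(f,h)\quad(|\alpha|\ge1).
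\]
Poincar\'e's inequality and interpolation between integer orders give $\|g\|_{H^{s_0}}\le Ch^{-s_0}\omega(f,h)$. Applying the bound $e_n^0\le Ch^{s_0}$ to $g$ proves the theorem.
\end{proof}

\section{Other Domains}\label{s7}

Finally we show that the assumption on the domain is necessary for a result that holds for all activations.

\begin{theorem}\label{converse}
Let $G\subset\R^d$ be a nonempty bounded connected open set that equals the interior of its closure and is not a convex polytope. There are an entire non-polynomial activation $\sigma$ and a function $f\in C_c^\infty(G)$ such that $\sup_G|f-N|\ge1$ for every network \eqref{net}, of any width, that vanishes on $\partial G$.
\end{theorem}

\begin{proof}
It suffices to find $\sigma$ and a point of $G$ at which all such networks vanish.

\emph{Case 1: $\partial G$ lies in finitely many hyperplanes.} Call one of them essential if $\partial G$ contains a nonempty relatively open subset of it. For $\sigma=\exp$, a network that vanishes on $\partial G$ vanishes on every essential hyperplane, by analyticity. So it is enough to show that some essential hyperplane meets $G$.

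Suppose not. Then $G$ lies in one open cell $Q$ of the arrangement of essential hyperplanes. The other hyperplanes cut $Q$ into smaller open cells, each contained in $G$ or disjoint from $\overline G$. A wall between two adjacent small cells contains a point outside $\partial G$, so the two cells are of the same kind. Hence all of them lie in $G$. Thus $G\subset Q\subset\overline G$, and $G=Q$ is a convex polytope. This is a contradiction.

\emph{Case 2: $\partial G$ lies in no finite union of hyperplanes.} We find $\sigma$ for which only the zero network vanishes on $\partial G$. After collecting terms, a nonconstant network is a multiple of
\[
N_{a,\sigma}=c_0+\sigma(\theta_1)+\sum_{j=2}^nc_j\sigma(\theta_j),
\]
where the $\theta_j$ are distinct nonconstant affine functions. For given $n$, the parameter $a$ ranges over an open subset of $\R^D$, with $D=n(d+2)$.

Given $a$, choose $x_0,\dots,x_D\in\partial G$ one at a time so that all the numbers $\theta_j(x_i)$ are distinct. This is possible because each new point has to avoid only finitely many hyperplanes. The numbers stay distinct on a neighbourhood of some closed ball $W$ centred at $a$. Countably many such balls cover all the parameters for all $n$.

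Let $\mathcal A$ be the Fr\'echet space of entire functions that are real on $\R$. Let $Z_W$ be the set of $\sigma\in\mathcal A$ for which some $N_{a',\sigma}$ with $a'\in W$ vanishes at $x_0,\dots,x_D$. It is closed, since $W$ is compact. Fix $\sigma$, and let $P$ range over the real polynomials of degree less than $n(D+1)$. By Lagrange interpolation, the map
\[
(a',P)\longmapsto\big(N_{a',\sigma+P}(x_i)\big)_{i=0}^D
\]
is a submersion for $a'$ near $W$. Its zero set is therefore a manifold of dimension $n(D+1)-1$, whose projection to the space of $P$ has measure zero. So $\sigma+P\notin Z_W$ for arbitrarily small $P$, and $Z_W$ is nowhere dense.

The polynomials form a meagre subset of $\mathcal A$. By Baire's theorem, some non-polynomial $\sigma\in\mathcal A$ lies outside all the sets $Z_W$. For this $\sigma$, a network that vanishes on $\partial G$ is constant, and hence zero.
\end{proof}

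Suppose that $G$ is also Lipschitz and that $s>d/p$, and measure the error uniformly. The unit ball of $X(G)$ is relatively compact in $C(\overline G)$, so $e_n\to0$ for the activation of Theorem \ref{converse}, by \cite{LLPS}. On the other hand, $e_n^0$ is bounded below by a positive constant. Thus, among bounded Lipschitz domains in dimension $d\ge2$, the estimate $e_{Kn}^0\le Ce_n$ with Dirichlet conditions holds in the uniform norm for all activations if and only if the domain is a convex polytope.

\end{document}
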